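# Lower bounds and Sturmian schedules for a system of generalized mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much a second processor gains in solving the system of generalized mixed variational inequalities of Thakur, Khan and Kang. The system is a fixed point problem for two mappings, whose Lipschitz constants we assume to form a positive $2\times2$ matrix $M$ of spectral radius less than one. Algorithms are deterministic and see the mappings only through evaluations in an infinite-dimensional Hilbert space. We prove that the plain parallel iteration is exactly optimal in the worst case, for any number of processors from two upward.

For one processor, with Lipschitz conditions in squared norms, we also find the exact optimal error. The optimal rate is attained by evaluating the mappings in a Sturmian order, whose frequency takes every value in $(0,1)$ as $M$ varies. When this frequency is irrational, no periodic order is optimal. The exact speed-up from a second processor lies strictly between 1 and 2.

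Under the separate Lipschitz conditions of Thakur, Khan and Kang, the same order is optimal among one-processor runs of their relaxed algorithm. It is optimal among all one-processor algorithms when the diagonal of $M$ is small enough, and extrapolation strictly beats it whenever its frequency differs from $1/2$.

**MSC:** 47J20; 65K15; 65Y20; 68R15

**Keywords:** system of generalized mixed variational inequalities; parallel algorithm; lower bound; Sturmian word; lower spectral radius

## 1 Introduction and preliminaries

Verma [1] and Chang, Lee and Chan [2] solved systems of two coupled variational inequalities by projection methods. Yang, Zhou and Li [3] updated both unknowns simultaneously, and Thakur, Khan and Kang [4] extended this approach to the following problem.

Let $H$ be a real Hilbert space and let $\varphi$ be proper, convex and lower semicontinuous. Given $T_i:H\times H\to H$, $g_i:H\to H$ and $\rho_i>0$, find $x^*,y^*\in H$ such that, for all $z\in H$,

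$$\begin{cases}\langle \rho_1T_1(y^*,x^*)+g_1(x^*)-g_1(y^*),z-g_1(x^*)\rangle+\varphi(z)-\varphi(g_1(x^*))\ge0,\\ \langle \rho_2T_2(x^*,y^*)+g_2(y^*)-g_2(x^*),z-g_2(y^*)\rangle+\varphi(z)-\varphi(g_2(y^*))\ge0.\end{cases}\tag{1.1}$$

Put $J=(I+\partial\varphi)^{-1}$. By [4, Lemma 1.4], the solutions are the fixed points of the pair

$$\begin{aligned}F(x,y)&=x-g_1(x)+J\big(g_1(y)-\rho_1T_1(y,x)\big),\\ G(x,y)&=y-g_2(y)+J\big(g_2(x)-\rho_2T_2(x,y)\big).\end{aligned}$$

Conversely, every pair $F,G$ arises from (1.1), by taking

$$g_i=I,\quad\varphi=0,\quad\rho_i=1,\quad T_1(y,x)=y-F(x,y),\quad T_2(x,y)=x-G(x,y).\tag{1.2}$$

The relaxed algorithm [4, Algorithm 3.1] is

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nF(x_n,y_n),\qquad y_{n+1}=(1-\beta_n)y_n+\beta_nG(x_n,y_n),\tag{1.3}$$

with $\alpha_n,\beta_n\in[0,1]$. The choice $\alpha_n=\beta_n=1$ is the parallel iteration [4, Algorithm 2.1].

In [4], $T_i$ is relaxed $(\omega_i,t_i)$-cocoercive and $\mu_i$-Lipschitz in its first argument, and $\gamma_i$-Lipschitz in its second. The mapping $g_i$ is $\zeta_i$-strongly monotone and $\eta_i$-Lipschitz. The computation in [4, (2.2)–(2.8)] then gives

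$$\begin{aligned}\|F(x,y)-F(x',y')\|^p&\le a\|x-x'\|^p+b\|y-y'\|^p,\\ \|G(x,y)-G(x',y')\|^p&\le c\|x-x'\|^p+d\|y-y'\|^p\end{aligned}\tag{1.4}$$

with $p=1$ and

$$M=\begin{pmatrix}a&b\\c&d\end{pmatrix}=\begin{pmatrix}\psi_1+\rho_1\gamma_1&\psi_1+\theta_1\\ \psi_2+\theta_2&\psi_2+\rho_2\gamma_2\end{pmatrix},$$

where $\psi_i^2=1-2\zeta_i+\eta_i^2$ and $\theta_i^2=1+2\rho_i\omega_i\mu_i^2-2\rho_it_i+\rho_i^2\mu_i^2$. The convergence proof uses $\Theta=\max\{a+c,b+d\}<1$.

The closing remark of [4] recommends the method because $F$ and $G$ can be evaluated on two processors at once. This raises two questions. Can any algorithm do better? And how much is gained over a single processor, which need not alternate between $F$ and $G$?

We write $r(X)$ for the spectral radius of $X$. Throughout, we assume that

$$a,b,c,d>0,\qquad \Lambda:=r(M)<1.$$

The second condition means that $a,d<1$ and $bc<(1-a)(1-d)$, and it follows from $\Theta<1$. Let $\xi>0$ satisfy $M\xi=\Lambda\xi$ and $\xi_1+\xi_2=1$. A pair satisfying (1.4) is a contraction for the norm $\max\{\|x\|^p/\xi_1,\|y\|^p/\xi_2\}^{1/p}$, so it has a unique fixed point.

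**Definition 1.1** For $p\in\{1,2\}$, the class $\mathcal C_p(M)$ consists of the pairs that satisfy (1.4) and the normalization $\|x^*\|^p\le\xi_1$, $\|y^*\|^p\le\xi_2$.

The case $p=2$ enlarges the setting of [4]. By the Cauchy–Schwarz inequality, (1.4) for $p=1$ implies (1.4) for $p=2$ with the matrix $\Lambda DMD^{-1}$, where $D=\operatorname{diag}(\xi)$. This matrix has spectral radius $\Lambda^2$, so the enlargement preserves the rate of the parallel iteration.

**Definition 1.2** An *algorithm with $N$ processors* makes $N$ evaluations in each round. It chooses the mappings ($F$ or $G$) and the points by any deterministic rule based on $M$ and the answers from earlier rounds. After $n$ rounds it returns any pair $(\hat x,\hat y)$ determined by these data. Its *error* is $\|\hat x-x^*\|^p+\|\hat y-y^*\|^p$. We write $E_n(p,N)$ for the infimum, over algorithms, of the worst error on $\mathcal C_p(M)$.

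Put

$$A=\begin{pmatrix}a&b\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\c&d\end{pmatrix}.$$

The *schedule* of a run with one processor is the word $w_1w_2\cdots$, where $w_n=A$ if round $n$ evaluates $F$, and $w_n=B$ otherwise. Start (1.3) at the origin, with $(\alpha_n,\beta_n)$ equal to $(1,0)$, $(0,1)$ or $(1,1)$ at each step. Record these choices as $w_{n+1}=A$, $B$ or $M$, respectively. Then (1.4) gives, coordinatewise,

$$\big(\|x_n-x^*\|^p,\|y_n-y^*\|^p\big)^{\mathsf T}\le w_n\cdots w_1\xi .\tag{1.5}$$

We shall use the cone $\mathcal K=\{v\ge0:Mv\le v\}$, which contains $\xi$. If $v\in\mathcal K$ and $Mv\le v'\le v$, then $Mv'\le Mv\le v'$, so $v'\in\mathcal K$. In particular, $A$ and $B$ preserve $\mathcal K$. Constants in $O(\cdot)$ and $\asymp$ depend only on $M$.

Let $H$ be infinite-dimensional. Section 2 proves that $E_n(p,N)=\Lambda^n$ for $N\ge2$, and that for $p=2$ no one-processor algorithm improves on (1.5). Section 3 deduces that $E_n(2,1)\asymp\lambda^n$, where $\lambda$ is the lower spectral radius of $\{A,B\}$. It also identifies an optimal schedule and shows that for some $M$ no periodic schedule is optimal. Section 4 treats one processor for $p=1$. There the answer is complete for (1.3) and partial for arbitrary algorithms.

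Comparisons between simultaneous and alternating updates go back to Stein and Rosenberg [5]; see also Bertsekas and Tsitsiklis [6]. Such results concern prescribed iterations. Park and Ryu [7] found the exact residual complexity for a single contraction, where no choice of schedule arises. Luo, Rodomanov and Stich [8] proved lower bounds for distributed saddle problems under structural assumptions on the method. We use the resisting oracle technique of Nemirovsky and Yudin [9], with an instance whose coupling adapts to the schedule.

Sturmian extremal products of $2\times2$ matrices are known from Bousch and Mairesse [10], and in a geometric form from McShane and Rivin [11]. Our Lemmas 3.2 and 3.3 are variants of these results. We prove them for the whole parameter range needed here, using Hajek's idea of multimodularity [12] and the ordering argument of Aubry–Mather theory [13]. The main new point is that this matrix problem gives the exact complexity of the system, with no restriction on the form of the algorithm.

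## 2 Lower bounds and parallel convergence

In this section $H$ is infinite-dimensional. We build an affine instance while the algorithm runs.

**Construction 2.1** Fix $p$, numbers $\kappa_1,\kappa_2>0$, and an algorithm with $n$ rounds. Declare each round to be an $F$-round, a $G$-round, or both, so that every mapping evaluated in that round is declared. After the output, append rounds $n+1,n+2,\dots$, which have no evaluations and are declared to be both.

Call a vector *new* if it is orthogonal to all vectors picked before it and to both components of every point submitted so far. This includes the points of the current round and, once it is available, the output.

The $F$-rounds create vectors $u_k$, and the $G$-rounds create vectors $v_j$. In the $k$th $F$-round, pick a new unit vector $e_k$. If $k=1$, also pick a new vector $f$ of norm $\kappa_1$. Let $P_k=u_{k-1}$, with $P_1=0$. Let $Q_k$ be the sum of those $v_j$ that were created in earlier rounds and do not occur in $Q_1,\dots,Q_{k-1}$. Set

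$$h_k=\big(a\|P_k\|^p+b\|Q_k\|^p\big)^{1/p},\qquad u_1=f+h_1e_1,\qquad u_k=h_ke_k\quad(k\ge2).$$

For $p=1$ put $(a_k,b_k)=(a,b)$. For $p=2$ put $(a_k,b_k)=(a\|P_k\|,b\|Q_k\|)/h_k$, or $(0,0)$ if $h_k=0$. Write $\bar P=P/\|P\|$, with $\bar 0=0$, and define

$$F(x,y)=f+\sum_k\Big[\big(a_k\langle x,\bar P_k\rangle+b_k\langle y,\bar Q_k\rangle\big)e_k-b_k\langle y,e_k\rangle\bar Q_k\Big].\tag{2.1}$$

Evaluations of $F$ in the $k$th $F$-round are answered by (2.1) truncated after the $k$th term. The vectors $v_j$ and the mapping $G$ are built in the same way. The roles of $x$ and $y$ are exchanged, and $d,c,\kappa_2$ replace $a,b,\kappa_1$.

Let $R_t$ and $S_t$ be the sums of $\|u_k\|^2$ and of $\|v_j\|^2$, respectively, over the vectors created after round $t$.

**Lemma 2.2** *The pair $F,G$ satisfies (1.4) and agrees with all answers given. Its fixed point is $x^*=\sum u_k$, $y^*=\sum v_j$. Moreover,*

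$$\|\hat x-x^*\|^2\ge R_n,\qquad \|\hat y-y^*\|^2\ge S_n.$$

*Proof* The nonzero $\bar P_k$ are orthonormal. So are the $e_k$ together with the nonzero $\bar Q_k$. For $p=1$ it follows that

$$F(x,y)=f+aUx+bVy,\qquad \|U\|,\|V\|\le1,\qquad V^*=-V,\tag{2.2}$$

which gives (1.4). For $p=2$ we have $a_k^2/a+b_k^2/b\le1$. Hence the squared norm of the linear part of (2.1) is at most

$$a\sum_k\langle x,\bar P_k\rangle^2+b\sum_k\big(\langle y,\bar Q_k\rangle^2+\langle y,e_k\rangle^2\big)\le a\|x\|^2+b\|y\|^2.$$

For $l>k$, the vectors $P_l,Q_l,e_l$ are built from vectors picked in the $k$th $F$-round or later. They are orthogonal to both components of each point submitted in that round. The truncated answers are therefore the true values of $F$.

From round $n+2$ on, the vector of $p$th powers of the norms of the two created vectors is multiplied by $M$ in each round. So both series converge. Orthogonality gives

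$$\langle x^*,\bar P_k\rangle=\|P_k\|,\qquad \langle y^*,\bar Q_k\rangle=\|Q_k\|,\qquad \langle y^*,e_k\rangle=0.$$

Since $a_k\|P_k\|+b_k\|Q_k\|=h_k$, we obtain $F(x^*,y^*)=x^*$.

Finally, each $u_k$ created after round $n$ is orthogonal to $\hat x$ and to the other $u_l$. This gives $\|\hat x-x^*\|^2\ge R_n$. The arguments for $G$ and $\hat y$ are the same. □

**Theorem 2.3** *Let $H$ be infinite-dimensional.*

(i) *For $p\in\{1,2\}$ and $N\ge2$, we have $E_n(p,N)=\Lambda^n$. This value is attained by (1.3) with $\alpha_n=\beta_n=1$.*

(ii) *For every algorithm with one processor, there is an affine instance in $\mathcal C_2(M)$ on which its error is at least $\|w_n\cdots w_1\xi\|_1$. Here $w$ is its schedule on that instance. Consequently,*

$$E_n(2,1)=\min_{w\in\{A,B\}^n}\|w_n\cdots w_1\xi\|_1 .$$

*Proof* The upper bounds follow from (1.5).

Let $p=2$ and $\kappa_i^2=(1-\Lambda)\xi_i$. Summing $\|u_k\|^2$ and $\|v_j\|^2$ over all indices gives

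$$R_0=\kappa_1^2+aR_0+bS_0,\qquad S_0=\kappa_2^2+cR_0+dS_0.$$

Thus $(R_0,S_0)=\xi$, and the instance belongs to $\mathcal C_2(M)$.

Suppose that round $t+1$ is the $k$th $F$-round. The vectors $P_l$ and $Q_l$ with $l>k$ contain every vector created after round $t$ exactly once. Hence

$$R_{t+1}=\sum_{l>k}h_l^2=aR_t+bS_t.$$

If round $t+1$ is not an $F$-round, then $R_{t+1}=R_t$. The corresponding statements hold for $S_t$.

For (ii), declare only the mapping that is evaluated. Then $(R_n,S_n)=w_n\cdots w_1\xi$. For (i), declare every round to be both. Then $(R_n,S_n)=\Lambda^n\xi$. Lemma 2.2 gives the assertions for $p=2$.

For $p=1$, declare every round to be both and take $\kappa_i=\sqrt{1-\Lambda^2}\,\xi_i$. Then $(\|u_k\|,\|v_k\|)=\Lambda^{k-1}(\kappa_1,\kappa_2)$, so $(\sqrt{R_t},\sqrt{S_t})=\Lambda^t\xi$ for all $t\ge0$. The instance belongs to $\mathcal C_1(M)$, and Lemma 2.2 applies again. □

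**Remark 2.4** The instances for $p=1$ are of the type considered in [4]. By (1.2) and (2.2), $T_1$ is $1$-strongly monotone and $\sqrt{1+b^2}$-Lipschitz in its first argument, and $a$-Lipschitz in its second. Thus $\psi_1=0$, $\theta_1=b$ and $\rho_1\gamma_1=a$, and similarly for $T_2$. This takes $\omega_i=0$; a small positive $\omega_i$ changes $\theta_i$ arbitrarily little. Since $g_i=J=I$, separate access to $T_i$, $g_i$ and $J$ would not help an algorithm.

## 3 Sequential algorithm and optimal schedule

We now minimize the product in Theorem 2.3(ii).

**Algorithm 3.1** Fix $\nu\in[0,1]$ and start from $(x,y)=(0,0)$. In round $n\ge1$, replace $x$ by $F(x,y)$ if $\lfloor n\nu\rfloor>\lfloor(n-1)\nu\rfloor$. Otherwise replace $y$ by $G(x,y)$.

We call this schedule *Sturmian with frequency $\nu$*, allowing rational $\nu$. Let $W(s,q)$ be its first $s+q$ letters when $\nu=s/(s+q)$. This word has $s$ letters $A$ and $q$ letters $B$, and its $i$th $B$ is preceded by $\lfloor(i-1)s/q\rfloor$ letters $A$. Also, $W(ms,mq)=W(s,q)^m$.

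We use the following standard fact [14, Part I, Chapter 3]. Start from the pair $(B,A)$, and repeatedly replace $(Y,Y')$ by $(Y,YY')$ or $(YY',Y')$. The words $YY'$ obtained from these pairs are exactly the $W(s,q)$ with $s,q\ge1$ coprime. We call $YY'$ the *standard factorization*.

The matrix $\Gamma=\operatorname{diag}(c,b)(I-M)$ is symmetric and positive definite. Both $\Gamma A$ and $\Gamma B$ are symmetric. The eigenvalues of $A$ are $1,a$, those of $B$ are $1,d$, and $AB\ne BA$. In a suitable $\Gamma$-orthonormal basis, therefore,

$$A=\begin{pmatrix}1&0\\0&a\end{pmatrix},\qquad B=\begin{pmatrix}B_{11}&\beta\\ \beta&B_{22}\end{pmatrix},\qquad B_{11},B_{22},\beta>0.\tag{3.1}$$

In the next two lemmas we work in this basis and identify a word with its product. Reversing a word transposes the product, so it changes neither the norm nor the spectral radius.

**Lemma 3.2** *Every word $X$ with $s$ letters $A$ and $q$ letters $B$ satisfies $r(X)\ge r(W(s,q))$.*

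*Proof* We may assume $s,q\ge1$. For $k\in\mathbb Z$, put

$$B_k=A^kBA^{-k}=\begin{pmatrix}B_{11}&\beta a^{-k}\\ \beta a^k&B_{22}\end{pmatrix}.$$

If the $i$th $B$ of $X$ is preceded by $K_i$ letters $A$, then $X=B_{K_1}\cdots B_{K_q}A^s$. Consider all nondecreasing integer sequences $(K_i)_{i\in\mathbb Z}$ with $K_{i+q}=K_i+s$, and set

$$\Phi(K)=\log r(B_{K_1}\cdots B_{K_q}A^s).$$

This function is invariant under shifting the index and under adding an integer to $K$. It takes finitely many values, so it has a minimum.

We first show that $\Phi$ is submodular. For $k\in\mathbb Z^{mq}$, let

$$Z_m(k)=\mathbf 1^{\mathsf T}B_{k_1}\cdots B_{k_{mq}}A^{ms}\mathbf 1.$$

Fix $i<j$ and write $Z_m=(\ell^{\mathsf T}B_{k_i})S(B_{k_j}v)$, where $\ell,v>0$ and $\det S>0$. Increasing $k_i$ lowers the first coordinate of $\ell^{\mathsf T}B_{k_i}$ and raises the second. Increasing $k_j$ raises the first coordinate of $B_{k_j}v$ and lowers the second. Multiplicativity of determinants now gives

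$$Z_m(k_i,k_j)\,Z_m(k_i+1,k_j+1)<Z_m(k_i+1,k_j)\,Z_m(k_i,k_j+1).$$

All mixed differences of $\log Z_m$ are negative, so $\log Z_m$ is submodular. Since $\Phi(K)=\lim_m m^{-1}\log Z_m(K)$, we get

$$\Phi(K\wedge K')+\Phi(K\vee K')\le\Phi(K)+\Phi(K').$$

In particular, the pointwise minimum of two minimizers is a minimizer.

Let $K$ be a minimizer and put $\sigma=s/q$. Define

$$\tilde K_i=\min_{j\in\mathbb Z}\big(K_{i+j}-\lfloor j\sigma\rfloor\big).$$

Only $j$ modulo $q$ matters, so $\tilde K$ is also a minimizer. From $\lfloor(j+l)\sigma\rfloor\ge\lfloor j\sigma\rfloor+\lfloor l\sigma\rfloor$ we get $\tilde K_{i+l}\ge\tilde K_i+\lfloor l\sigma\rfloor$ for all integers $i,l$. Hence any two of the numbers $\tilde K_i-i\sigma$ differ by less than $1$. Shift and translate so that the largest occurs at $i=1$ and $\tilde K_1=0$. Then $\tilde K_i=\lfloor(i-1)\sigma\rfloor$, which is the sequence of $W(s,q)$. □

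For rational $\nu=s/(s+q)$, define

$$L(\nu)=\frac{\log r(W(s,q))}{s+q}.$$

**Lemma 3.3** *The function $L$ extends to a continuous, strictly convex function on $[0,1]$ with $L(0)=L(1)=0$. It has the following properties.*

(i) *Let $s,q\ge1$ be coprime, let $\nu=s/(s+q)$, and let $X=W(s,q)=YY'$ be the standard factorization. Let $\Pi$ be the spectral projection of $X$ for $r(X)$, and write $|\cdot|$ for word length. Then the one-sided derivatives are*

$$L'_-(\nu)=|X|\big(|Y|L(\nu)-\log\operatorname{tr}\Pi Y\big),\qquad L'_+(\nu)=|X|\big(\log\operatorname{tr}\Pi Y'-|Y'|L(\nu)\big),\tag{3.2}$$

*and $L'_-(\nu)<L'_+(\nu)$.*

(ii) *For each $\nu\in(0,1)$ there is $C=C(M,\nu)$ such that the first $n$ letters of the Sturmian schedule with frequency $\nu$ have a product of norm at most $Ce^{nL(\nu)}$.*

*Proof* Apply Lemma 3.2 to $W(s,q)^mW(s',q')^m$, take $m$th roots, and let $m\to\infty$. This gives

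$$r(W(s+s',q+q'))\le r(W(s,q))\,r(W(s',q')).$$

Hence $L$ is convex on the rationals. In the original basis, the diagonal entries of $W(s,q)$ are at least $a^s$ and $d^q$. In the basis (3.1), $\|A\|=\|B\|=1$. Therefore

$$\max\{\nu\log a,(1-\nu)\log d\}\le L(\nu)\le0,\tag{3.3}$$

and $L$ extends continuously to $[0,1]$.

(i) The matrix $X$ is positive and has positive determinant. Let $\mu>\mu'>0$ be its eigenvalues. The words $YX^m$ and $X^mY'$ are again of the form $W(\cdot,\cdot)$. Their frequencies are

$$\nu-\frac1{|X|(m|X|+|Y|)}\qquad\text{and}\qquad \nu+\frac1{|X|(m|X|+|Y'|)},$$

because the letter counts of each generated pair have determinant $\pm1$. Their spectral radii, divided by $\mu^m$, tend to $\operatorname{tr}\Pi Y$ and $\operatorname{tr}\Pi Y'$. Taking difference quotients proves (3.2).

Write $[Y,Y']=YY'-Y'Y$. In an eigenbasis of $X$, the identity $Y'=Y^{-1}X$ gives

$$\frac{(\operatorname{tr}\Pi Y)(\operatorname{tr}\Pi Y')}{\mu}=\frac{Y_{11}Y_{22}}{\det Y}=1+\frac{\det[Y,Y']}{(\mu-\mu')^2}.$$

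By (3.1), $\det[B,A]>0$. Positivity passes to all generated pairs, since $[Y,YY']=Y[Y,Y']$ and $[YY',Y']=[Y,Y']Y'$. So the displayed ratio exceeds $1$, which is the inequality $L'_-<L'_+$. A convex function with dense corners is strictly convex.

(ii) Let $U$ be the prefix of length $n$, let $s=\lfloor n\nu\rfloor$, and let $U'=W(s,n-s)$. Choosing a rational frequency slightly above $\nu$, we can find a word $V$ such that $UV$ is of the form $W(\cdot,\cdot)$. Lemma 3.2 gives

$$r(UV)\le r(U'V)\le\|U'\|\|V\|.$$

Both $U$ and $U'$ begin with $B$, and their runs of $A$ have length at most $\lceil\nu/(1-\nu)\rceil$. Since $B$ is positive, the four entries of $U$ are comparable, uniformly in $n$. The same holds for $U'$. Hence

$$\|U\|\|V\|\le C_1\operatorname{tr}(UV)\le2C_1r(UV),\qquad \|U'\|\le2C_1r(U').$$

It follows that $\|U\|\le4C_1^2e^{nL(s/n)}$. Convexity on $[0,\nu]$ gives $L(s/n)\le L(\nu)+|L(\nu)|/(n\nu)$, which proves (ii). □

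Let $\nu^*\in(0,1)$ be the unique minimizer of $L$, and put

$$\lambda=e^{L(\nu^*)},\qquad \lambda_0=r(AB)^{1/2}.$$

Thus $\lambda_0=e^{L(1/2)}$ is the rate of strict alternation.

**Theorem 3.4** *Let $H$ be infinite-dimensional, and consider deterministic one-processor algorithms on $\mathcal C_2(M)$.*

(i) *We have $E_n(2,1)\asymp\lambda^n$, and Algorithm 3.1 with $\nu=\nu^*$ has error $O(\lambda^n)$.*

(ii) *Every algorithm with $n$ rounds has an instance on which its error is at least $\min(\xi_1,\xi_2)\,e^{nL(s/n)}$, where $s$ is the number of times it evaluates $F$ on that instance. In particular, a prescribed infinite schedule can attain the rate $\lambda$ only if its proportion of letters $A$ tends to $\nu^*$. If $\nu^*$ is irrational, no eventually periodic schedule attains this rate, whatever evaluation points and outputs are used.*

(iii) *The frequency $\nu^*$ is a continuous function of $M$. On the set where $\Theta<1$, it takes every value in $(0,1)$, and it takes each rational value in $(0,1)$ on a set with nonempty interior.*

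*Proof* For a nonnegative matrix $X$, we have $\|X\xi\|_1\ge\min(\xi_1,\xi_2)\,r(X)$. Theorem 2.3(ii) and Lemma 3.2 therefore give the bound in (ii). The rest of (ii) follows because $L$ is continuous and has a unique minimizer. The lower bound in (i) follows as well. The upper bound comes from (1.5) and Lemma 3.3(ii).

For (iii), note that $L(\nu)$ is continuous in $M$ for each rational $\nu$. Choose rationals $\nu_1<\nu_2<\nu_3$ close to $\nu^*$ with $L(\nu_2)<\min\{L(\nu_1),L(\nu_3)\}$. This inequality persists near $M$, and it keeps the minimizer in $(\nu_1,\nu_3)$. So $\nu^*$ is continuous.

As $b,c\to0$, the values of $L$ at rationals tend to the left side of (3.3). The same argument then gives $\nu^*\to\log d/\log(ad)$. This limit ranges over $(0,1)$. The set where $\Theta<1$ is connected, so $\nu^*$ takes every value in $(0,1)$ there.

Finally, fix a rational $\nu\in(0,1)$. By (3.2), $L'_-(\nu)$ and $L'_+(\nu)$ are continuous in $M$. Their sum is negative when $\nu^*>\nu$ and positive when $\nu^*<\nu$, so it vanishes for some $M$ with $\Theta<1$. At that matrix, $L'_-(\nu)<0<L'_+(\nu)$. These inequalities hold in a neighborhood, and throughout it $\nu^*=\nu$. □

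**Corollary 3.5** *We have $\Lambda<\lambda\le\lambda_0<\sqrt\Lambda$. Hence, on $\mathcal C_2(M)$ with $H$ infinite-dimensional, the optimal number of rounds with one processor, divided by the optimal number with $N\ge2$ processors, tends to*

$$\frac{\log\Lambda}{\log\lambda}\in(1,2)$$

*as the required error tends to zero. Neither endpoint can be improved uniformly in $M$.*

*Proof* We return to the original basis. The matrix $BA$ is positive, and $BA\xi\le\Lambda\xi$ with strict inequality in the second coordinate. So $\lambda_0^2<\Lambda$.

For $X,Y\in\{A,B\}$ and $0\ne v\in\mathcal K$, write

$$YXv-M^2v=(Y-M)Xv+M(X-M)v.$$

Both terms are nonnegative. If the second vanishes, then $Xv=Mv$. In that case $(I-M)Xv=M(I-M)v$ has positive coordinates, so the first term is nonzero. Let $\ell>0$ be a left Perron vector of $M$. By compactness there is $\delta>0$ such that

$$\ell^{\mathsf T}YXv\ge(1+\delta)\Lambda^2\ell^{\mathsf T}v\qquad(v\in\mathcal K).$$

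Iterating gives $\lambda>\Lambda$. The limit of the ratio follows from Theorems 2.3(i) and 3.4(i).

As $a,d\to0$ with $b,c$ fixed, both $\Lambda$ and $\lambda_0$ tend to $\sqrt{bc}$, so the ratio tends to $1$. If $a=d$ and $b,c\to0$, then $\Lambda\to a$, while $\lambda\ge\sqrt a$ by (3.3). So the ratio tends to $2$. □

**Example 3.6** Take $a=1/2$, $d=1/4$ and $b=c=1/10$. Then $\Theta=0.6$, $\Lambda\approx0.5351$ and $\lambda_0\approx0.7206$. Let $Y=BA(BAA)^3$, $Y'=BAA$ and $X=YY'=W(9,5)$. We have $\operatorname{tr}X=0.0050953794125$ and $\det X=2^{-19}$, and

$$\operatorname{tr}\Pi Y\approx0.014806>0.014795\approx r(X)^{11/14},\qquad \operatorname{tr}\Pi Y'\approx0.31764>0.31691\approx r(X)^{3/14}.$$

By (3.2), $\nu^*=9/14$. An optimal schedule thus evaluates $F$ nine times in every fourteen rounds. Its rate is $\lambda\approx0.6818$, and the speed-up from a second processor is about $1.633$.

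## 4 Algorithms for separately Lipschitz mappings

We now take $p=1$, as in [4]. A run of (1.3) needs only one processor when $\alpha_n\beta_n=0$ for every $n$. We first find the best such run.

**Theorem 4.1** *In every Hilbert space, Algorithm 3.1 with $\nu=\nu^*$ has error $O(\lambda^n)$ on $\mathcal C_1(M)$.*

*Conversely, there is one affine instance in $\mathcal C_1(M)$, with $H=\mathbb R^2$ and the constants of Remark 2.4, having the following property. Every run of (1.3) from the origin with $\alpha_k\beta_k=0$ for all $k$ has, after $n$ steps, error at least*

$$\min(\xi_1,\xi_2)\,e^{nL(s/n)}\ge\min(\xi_1,\xi_2)\,\lambda^n,$$

*where $s$ counts the steps with $\beta_k=0$.*

*Proof* The upper bound follows from (1.5) and Lemma 3.3(ii).

Let $e_1,e_2$ be the standard basis, and let $Ve_2=e_1$, $Ve_1=-e_2$. Put $x^*=\xi_1e_1$, $y^*=\xi_2e_2$, and

$$\begin{aligned}F(x,y)&=x^*+a(x-x^*)+bV(y-y^*),\\ G(x,y)&=y^*+d(y-y^*)-cV(x-x^*).\end{aligned}$$

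Then $x^*-x_k$ and $y^*-y_k$ remain multiples of $e_1$ and $e_2$. Their coefficients form a vector $z_k$ with

$$z_0=\xi,\qquad z_{k+1}=z_k-\operatorname{diag}(\alpha_k,\beta_k)(I-M)z_k.$$

By induction, $z_k\in\mathcal K$. Therefore $z_{k+1}\ge Az_k$ if $\beta_k=0$, and $z_{k+1}\ge Bz_k$ if $\alpha_k=0$. Lemma 3.2 finishes the proof. □

Thus $\log\Lambda/\log\lambda$ is also the exact speed-up within the family (1.3) on $\mathcal C_1(M)$. We next compare this family with arbitrary algorithms.

**Theorem 4.2** *Let $H$ be infinite-dimensional.*

(i) *If $\lambda_0\max\{a,d\}\le(1-\lambda_0)bc$, then $E_n(1,1)\asymp\lambda_0^n$. In this case $\nu^*=1/2$, and strict alternation is optimal, up to a constant factor, among all deterministic one-processor algorithms.*

(ii) *If $\nu^*\ne1/2$, then $E_n(1,1)=O(\tilde\lambda^n)$ for some $\tilde\lambda<\lambda$.*

*Proof* (i) Alternation gives the upper bound. For the lower bound, use Construction 2.1 with $\kappa_i=(1-\Lambda)\xi_i$, declaring only the mapping that is evaluated. By (1.4), the vector $v=(\|x^*\|,\|y^*\|)^{\mathsf T}$ satisfies $v\le(1-\Lambda)\xi+Mv$. Hence $v\le\xi$, and the instance belongs to $\mathcal C_1(M)$.

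Split the schedule into maximal runs of equal letters, of lengths $k_1,\dots,k_m$. Let $z_i$ be the norm of the first vector created in run $i$. Let $z_{m+1}$ be the norm of the vector created in round $n+1$ for the mapping not used in run $m$. By Lemma 2.2, the error is at least $z_{m+1}$.

Within a run of $A$, successive norms are multiplied by $a$. Within a run of $B$, they are multiplied by $d$. According as $z_{i+1}$ belongs to $F$ or to $G$, we therefore have

$$z_{i+1}\ge bz_i+a^{k_{i-1}}z_{i-1}\qquad\text{or}\qquad z_{i+1}\ge cz_i+d^{k_{i-1}}z_{i-1}.$$

The last term is omitted for $i=1$, and $z_1\ge\min(\kappa_1,\kappa_2)$.

Expanding gives $z_{m+1}\ge z_1Z(k_1,\dots,k_m)$, where $Z$ is a weighted sum over paths from $1$ to $m+1$. Steps of length one have weights $b$ and $c$ alternately. The step from $i$ to $i+2$ has weight $t_i$, equal to $a^{k_i}$ or $d^{k_i}$.

Write $Z=Z_0+t_iZ_1$, where $Z_0$ and $Z_1$ do not involve $t_i$. Replacing the step from $i$ to $i+2$ by two short steps shows that $Z_0\ge bcZ_1$. So raising $k_i$ from $1$ to a larger value multiplies $Z$ by at least

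$$\frac{bc}{bc+\max\{a,d\}}\ge\lambda_0\ge\lambda_0^{k_i-1}.$$

Doing this for each $i$ gives $Z(k_1,\dots,k_m)\ge\lambda_0^{n-m}Z(1,\dots,1)$. When all $k_i=1$, the recursion applies $A$ and $B$ alternately, so $Z(1,\dots,1)\asymp\lambda_0^m$. This proves the lower bound. Comparison with Theorem 4.1 gives $\lambda=\lambda_0$, and hence $\nu^*=1/2$.

(ii) By symmetry, assume $\nu^*>1/2$. In the Sturmian schedule, the runs of $A$ have bounded length and are each preceded by $B$. A positive proportion of them have length at least two.

Consider such a run. Let $v=w_n\cdots w_1\xi\in\mathcal K$ be the bound (1.5) at its start, and suppose that the two current errors are at most $\tau v_1$ and $\tau v_2$. We modify the run so that, after it and the following $B$, the errors are at most $(1-\delta)\tau$ times the new bound (1.5). Here $\delta>0$ depends only on $M$. Repeating this proves (ii). By homogeneity we may take $\tau=1$.

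The coordinates of $v$ are comparable, since $v\in\mathcal K$. Put $u=v_1-(Mv)_1$. We have $v=Bv'$ with $v'\in\mathcal K$, and

$$u=((I-M)v')_1+b\,((I-M)v')_2.$$

As $I-M$ is invertible and $v\le v'$, it follows that $u\ge c_1v_1$ for a constant $c_1>0$.

Compute $x'=F(x,y)$ and $x''=F(x',y)$ as usual, and then replace $x''$ by

$$\tilde x=x''+\varepsilon(x''-x').$$

This needs no further evaluation. Set $h=F(x^*,y)-x^*$ and $k=x'-F(x^*,y)$. Then $\|h\|\le h_0:=bv_2$ and $\|k\|\le k_0:=av_1$. Also, $\|x''-x^*-h\|\le a\|h+k\|$. Thus

$$\|\tilde x-x^*\|\le\|h-\varepsilon k\|+(1+\varepsilon)a\|h+k\|.\tag{4.1}$$

By convexity, the maximum of the right side occurs with $\|h\|=h_0$ and $\|k\|=k_0$. It is then a concave function of the cosine of the angle between $h$ and $k$. When this cosine equals $1$, its derivative is

$$h_0k_0\left(\frac{(1+\varepsilon)a}{h_0+k_0}-\frac{\varepsilon}{h_0-\varepsilon k_0}\right).$$

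Since $h_0/k_0$ is bounded below, a small $\varepsilon>0$ depending only on $M$ makes $h_0>\varepsilon k_0$ and this derivative positive. The maximum therefore occurs when $h$ and $k$ point in the same direction. Now (4.1) gives

$$\|\tilde x-x^*\|\le(A^2v)_1-\varepsilon au .$$

Finish the run and perform the next $G$-step as usual. The saving $\varepsilon au$ is multiplied by a bounded power of $a$, and is then passed to the second coordinate with the factor $c$. Since $u\ge c_1v_1$, both bounds improve by a fixed factor $1-\delta$. □

**Remark 4.3** On $\mathcal C_1(M)$ in infinite dimension, the parallel iteration of [4] cannot be improved by any deterministic algorithm with any number of processors. Its advantage over the best one-processor algorithm is nevertheless always less than a factor of two, because $\lambda<\sqrt\Lambda$. Under the condition of Theorem 4.2(i), that advantage is exactly $\log\Lambda/\log\lambda_0$. We have not determined the optimal rate of $E_n(1,1)$ outside this region, and we make no claim about general randomized algorithms.
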